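\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wh}{\widehat}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[Models of deformation without observation times]{Estimation in a class of models of deformation without observation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the periodic shape invariant model when the random observation times, which are shared by all the curves, are not recorded. The shape function and the noise distributions are unknown. If the times are uniform, the shape has a unique maximum and the noiseless data lie on a simple closed curve, we estimate the translation parameters, up to a common sign, at the rate $\exp(-c\log n/\log\log n)$. The shape need only be continuous. We prove that this rate is minimax up to the value of $c$, even for symmetric $C^\infty$ shapes and known Gaussian noise. Finally, we show that uniformity is essential: for two or three curves, no other positive analytic design density, even a known one, allows a rate better than logarithmic.
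\end{abstract}

\maketitle

\section{INTRODUCTION}

Shape invariant models, which go back to Lawton \textit{et al.} \cite{Lawton}, describe several curves as deformations of one unknown pattern. For periodic patterns on a deterministic grid, the deformations were estimated by Gamboa \textit{et al.} \cite{GLM} and Vimond \cite{Vimond}. Building on \cite{BF}, Fraysse \cite{Fraysse} obtained recursive $\sqrt n$-consistent estimators in the random design model
\begin{equation}\label{model}
Y_{i,j}=a_jf(X_i-\theta_j)+v_j+\varepsilon_{i,j},\qquad 1\le i\le n,\quad 1\le j\le p .
\end{equation}
A particular feature of \eqref{model} is that the $p$ curves are read at the same random time $X_i$. If the times are erased, the coordinates of $Y_i=(Y_{i,1},\dots,Y_{i,p})$ remain dependent. We therefore ask the following question. \textit{Can the translation parameter $\theta$ be estimated from $Y_1,\dots,Y_n$ alone, and at what rate?}

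Two special cases have been studied. When $f$ is a sinusoid, the data scatter around an ellipse, and fitting it is the usual way to measure a differential phase in atom interferometry \cite{Corgier}, \cite{Foster}. When $f$ is unknown, the $\theta_j$ are equally spaced and there is no noise, Rupniewski \cite{Rup1} identifies the spacing as a rotation number. He gives a reconstruction algorithm for noisy samples in \cite{Rup2}. We know of no rate of convergence for $\theta$ when $f$ is unknown and the noise level is fixed.

Our first goal is to obtain such a rate. As in \cite{Fraysse}, the noise distributions are unknown, so this is a blind deconvolution problem. Gassiat \textit{et al.} \cite{GLL} discovered that such problems are identifiable when the noise has independent coordinates and the signal has suitably dependent ones. We borrow their way of cancelling the noise from the characteristic function. When the signal lies on a sphere, Capitao-Miniconi and Gassiat \cite{CG} estimate the radius at a nearly parametric rate. For a support of unknown form, the available rates are logarithmic \cite{CGL}, \cite{Genovese}. We show that for uniform times $\theta$ can be estimated at the rate
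\begin{equation}\label{rate}
\exp(-c\,\ell_n),\qquad\text{where}\quad \ell_n=\frac{\log n}{\log\log n},
\end{equation}
which is faster than every power of $1/\log n$. The proof does not remove the noise completely. It reduces it to a small noise with the same law in every coordinate, and then uses an exact formula for $\theta_j$ which such a noise does not affect.

Our second goal is to prove that \eqref{rate} is optimal. Upper bounds of this form are known in deconvolution under analyticity assumptions \cite{CG}, \cite{KPT}. Here the rate holds for continuous shapes, and no finite order of smoothness improves more than the constant $c$. In particular, no polynomial rate is attainable. The proof uses moment matching, as in \cite{CaiLow}, \cite{LNS}. The difficulty is to match about $\ell_n^{\,p}$ joint moments by changing a single function of one variable. To do so, we adapt the idea behind the smooth nonpluripolar curve of Diederich and Forn{\ae}ss \cite{DF}.

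Our last result concerns the design. When the times are observed, its density affects only the asymptotic variances \cite{Fraysse}. When they are not, it affects the rate. For $p\le 3$, the uniform density is the only positive analytic one for which the minimax risk is smaller than every power of $1/\log n$.

The plan is the following. Section 2 states the hypotheses. Section 3 defines the estimator and treats the heights and scales. Section 4 gives the minimax rate for the translations, and Section 5 deals with nonuniform designs. The upper bounds are proved in Section 6 and the lower bounds in Section 7. Identifiability is established in Section 8.

\section{MODEL AND HYPOTHESES}

Let $\dT=\dR/\dZ$ and fix $p\ge2$. We write $|\cdot|$ for the maximum norm and for the associated distance on $\dT^p$. For $f:\dT\to\dR$ and $\theta\in\dT^p$, set
$$
\gamma_{f,\theta}(x)=\big(f(x-\theta_1),\dots,f(x-\theta_p)\big).
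$$
We observe only $Y_1,\dots,Y_n$, and we make the following hypotheses.
\begin{itemize}
\item[$(\mathcal H_1)$] The times $X_i$ are independent and uniformly distributed on $\dT$.
\item[$(\mathcal H_2)$] The $\varepsilon_{i,j}$ are independent of each other and of the times. The law of $\varepsilon_{i,j}$ depends only on $j$, and has mean zero and variance at most $\sigma^2$.
\item[$(\mathcal H_3)$] The function $f$ is continuous, has zero integral and attains its maximum at a single point. Moreover, $a_1=1$, $\theta_1=0$ and all $a_j>0$.
\item[$(\mathcal H_4)$] The map $\gamma_{f,\theta}:\dT\to\dR^p$ is one-to-one.
\end{itemize}
Hypothesis $(\mathcal H_4)$ holds, for instance, if $f$ is even and strictly decreasing on $[0,1/2]$ and $2\theta_2\ne0$. It cannot simply be dropped. If the $\theta_j$ are distinct and $f$ is constant outside a short enough interval, the law of $Y_1$ is locally constant in $\theta$.

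Without the times, the origin and the direction of time are lost. Indeed, for $x_0\in\dT$ and $s=\pm1$, the transformation
\begin{equation}\label{sym}
(f,a,\theta)\longmapsto\big(f(s\,\cdot+x_0),a,s\theta\big)
\end{equation}
preserves the law of the data. We therefore use the loss
$$
\Delta(\theta,\theta^*)=\min\big(|\theta-\theta^*|,|\theta+\theta^*|\big).
$$

Let $\Omega$ be the set of triples $\omega=(f,a,\theta)$ satisfying $(\mathcal H_3)$ and $(\mathcal H_4)$, with the uniform norm on $f$. We assume that $\omega$ lies in a known compact set $\cK\subset\Omega$ and that $\sigma>0$ is known. The heights $v\in\dR^p$ are arbitrary.

For the lower bounds, $\cK$ must not be too small. We call $\cK$ \textit{rich} if there are $(f^0,a^0,\theta^0)\in\Omega$ with $f^0\in C^\infty$, and an integer $\beta\ge1$, such that $\cK$ contains all triples $(f,a^0,\theta)$ for which $f\in C^\infty$, $\int f=0$, $\theta_1=0$ and
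$$
\|f-f^0\|_{C^\beta}+|\theta-\theta^0|\quad\text{is small enough}.
$$
We call $\cK$ \textit{symmetrically rich} if this holds with $f^0$ and $f$ required to be even. For example, suppose that the maximum of $f^0$ is nondegenerate and that $\gamma_{f^0,\theta^0}$ is an embedding. Then, for any $\beta\ge2$, the uniform closure of a small ball of the above form is a rich compact subset of $\Omega$.

\section{ESTIMATION OF THE HEIGHT AND SCALE PARAMETERS}

Since $\dE[Y_i]=v$, the sample mean estimates $v$ at the rate $n^{-1/2}$. For the other parameters, let $X$ be uniform on $\dT$ and put
$$
U=\gamma_{f,\theta}(X),\qquad Z=(a_1U_1,\dots,a_pU_p).
$$
Let $\Phi$ and $\phi_j$ be the characteristic functions of $Z$ and $Z_j$. Let $A$ be the supremum of $|a|\,\|f\|_\infty$ over $\cK$, and let $\nu=(1+A^2+\sigma^2)^{-1/2}$. The characteristic function of $Y_{1,j}$ has modulus at least $1/2$ on $[-\nu,\nu]$. Define
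$$
\rho_\omega(t)=\frac{\Phi(t)}{\phi_1(t_1)\cdots\phi_p(t_p)},\qquad t\in[-\nu,\nu]^p.
$$
As observed in \cite{GLL}, this ratio does not change when $Z$ is replaced by $Y_1$. With $(e_j)$ the canonical basis of $\dR^p$, we estimate it by
$$
\wh\rho_n(t)=\frac{\wh\Phi_n(t)}{\prod_{j}\wh\Phi_n(t_je_j)},\qquad \wh\Phi_n(t)=\frac1n\sum_{i=1}^ne^{\ii\langle t,Y_i\rangle},
$$
setting $\wh\rho_n(t)=0$ if a factor of the denominator has modulus below $1/4$. Denote by $\|\cdot\|_\nu$ the norm of $L^2([-\nu,\nu]^p)$. Our estimator $\wh\omega_n=(\wh f_n,\wh a_n,\wh\theta_n)$ is the first element of a fixed dense sequence of $\cK$ such that
\begin{equation}\label{est}
\|\wh\rho_n-\rho_{\wh\omega_n}\|_\nu\le\inf_{\omega\in\cK}\|\wh\rho_n-\rho_\omega\|_\nu+\frac1n .
\end{equation}

\begin{thm}\label{thma}
Under $(\mathcal H_1)$ to $(\mathcal H_4)$, there are constants $C$ and $n_0$, depending only on $\cK$ and $\sigma$, such that for $n\ge n_0$,
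$$
\dE\big[|\wh a_n-a|\big]\le n^{-1/2}\exp(C\ell_n)=n^{-1/2+o(1)}.
$$
Almost surely, the same bound holds for $|\wh a_n-a|$ for all large $n$.
\end{thm}

\section{ESTIMATION OF THE TRANSLATION PARAMETERS}

Our main results are the following two theorems.

\begin{thm}\label{thmup}
Under $(\mathcal H_1)$ to $(\mathcal H_4)$, there are constants $c>0$ and $n_0$, depending only on $\cK$ and $\sigma$, such that for $n\ge n_0$,
$$
\dE\big[\Delta(\wh\theta_n,\theta)\big]\le\exp(-c\,\ell_n).
$$
Almost surely, the same bound holds for $\Delta(\wh\theta_n,\theta)$ for all large $n$.
\end{thm}

For the lower bounds, the noise is known to be $\mathcal N(0,\sigma^2)$. When the unobserved times have a known density $g$, define
$$
R_n(g)=\inf_{\widetilde\theta_n}\ \sup_{\omega\in\cK,\ v\in\dR^p}\dE\big[\Delta(\widetilde\theta_n,\theta)\big],
$$
where the infimum runs over all estimators based on $Y_1,\dots,Y_n$. Thus $R_n(1)$ is the minimax risk for the uniform design.

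\begin{thm}\label{thmlow}
Suppose that $\cK$ is rich or symmetrically rich. Then there are constants $0<c<C$ such that, for all large $n$,
$$
\exp(-C\ell_n)\le R_n(1)\le\exp(-c\,\ell_n).
$$
The lower bound remains true if $a$ and $v$ are known.
\end{thm}

\begin{rem}
Knowing the noise law, the scales, the heights, the symmetry of $f$ or bounds on finitely many of its derivatives therefore changes at most the constant in the exponent. We do not determine the best constant. Nor do we claim that the minimization \eqref{est} is computationally efficient.
\end{rem}

\begin{rem}
The rate for $\theta$ does not come from an accurate estimate of $f$. Let $f_0$ be a trigonometric polynomial of degree $r$, and let $q\theta=0$ for some integer $q\ge1$. The two shapes
$$
f_0(x)+cK^{-\beta}\cos(2\pi Mx),\qquad M\in\{2qrK,4qrK\},
$$
give $U$ the same moments up to order $K$. Indeed, in these moments $MX$ can be replaced by a uniform variable independent of $X$. By the proof of Lemma \ref{lemmom} below, on a $C^\beta$ ball the shape cannot be estimated, up to \eqref{sym}, faster than $\ell_n^{-\beta}$.
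\end{rem}

\section{THE CASE OF A NONUNIFORM DESIGN}

Suppose now, as in \cite{Fraysse}, that the times have a known density $g$ which need not be constant. For shapes which are constant on no interval, $\theta$ is still identifiable up to sign, see Remark \ref{remid}. However, the rate \eqref{rate} is lost.

\begin{thm}\label{thmg}
Suppose that $\cK$ is rich. Let $g$ be a positive real analytic density on $\dT$ with at least $p$ nonzero complex Fourier coefficients. Then there is a constant $C$ such that, for all large $n$,
$$
R_n(g)\ge(\log n)^{-C}.
$$
In particular, if $p\le3$, this holds for every nonconstant positive analytic density.
\end{thm}

We do not prove a corresponding upper bound for nonuniform designs.

\section{PROOFS OF THE UPPER BOUNDS}

The letters $c$ and $C$ denote positive constants which may change from line to line. Objects attached to parameters $\omega^0$ and $\omega^*$ carry the same superscript. All parameters in this section satisfy $|a|\,\|f\|_\infty\le A$, a bound which \eqref{sym} preserves.

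\subsection{An exact formula for the translations.}
Fix real representatives of the $\theta^0_j$, with $\theta_1^0=0$. For $\theta$ near $\theta^0$, we use the nearby representatives.

\begin{lem}\label{lemcount}
Let $\omega^0\in\Omega$. There are $\eta>0$, a neighbourhood $V$ of $\omega^0$, and bounded Borel functions $\chi_j:\dR^p\to\dR$ with compact support, such that
\begin{equation}\label{count}
\dE\big[\chi_j(U+\zeta)\big]=\theta_j
\end{equation}
for all $\omega\in V$ and every random vector $\zeta$, independent of $X$, whose coordinates have a common law supported in $[-\eta,\eta]$.
\end{lem}

\begin{proof}
Choose $x_-,x_+$ with $f^0(x_-)<0<f^0(x_+)$. Choose $r,\eta_0>0$ such that $f^0<-\eta_0$ within distance $2r$ of $x_-$, and $f^0>\eta_0$ within distance $2r$ of $x_+$. For real $x$ and $u$, define
$$
\kappa(x,u)=\begin{cases}\lfloor x-x_-\rfloor&\text{if }u>0,\\ \lfloor x-x_+\rfloor&\text{if }u\le0.\end{cases}
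$$
Then $\kappa(x+1,u)=\kappa(x,u)+1$. If $|u-f^0(x)|\le\eta_0$, the point $x$ is at distance more than $2r$ from the jumps of $\kappa(\cdot,u)$. Hence
\begin{equation}\label{robust}
\kappa(x',u)=\kappa(x,u)\quad\text{if}\quad|u-f^0(x)|\le\eta_0\ \text{ and }\ |x'-x|\le2r.
\end{equation}

Let $x(y)$ be the smallest minimizer of $|y-\gamma^0(x)|$ over $x\in[0,1]$. By $(\mathcal H_4)$ and compactness, there is $\eta\le\eta_0/2$ such that $|y-\gamma^0(x)|\le2\eta$ forces $x(y)$ to be within $r$ of $x$ modulo $1$. Within distance $2\eta$ of $\gamma^0(\dT)$, set
$$
\chi_j(y)=\kappa\big(x(y),y_1\big)-\kappa\big(x(y)-\theta_j^0,y_j\big),
$$
and set $\chi_j=0$ elsewhere. This expression does not change when an integer is added to $x(y)$.

Let $V$ be given by $\|\gamma_{f,\theta}-\gamma^0\|_\infty<\eta$ and $|\theta-\theta^0|<r$. For $\omega\in V$ we have $\|f-f^0\|_\infty<\eta$, so \eqref{robust} yields
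$$
\chi_j\big(\gamma_{f,\theta}(x)+\zeta\big)=\kappa\big(x,f(x)+\zeta_1\big)-\kappa\big(x-\theta_j,f(x-\theta_j)+\zeta_j\big).
$$
The function $k(x)=\dE[\kappa(x,f(x)+\zeta_1)]$ satisfies $k(x+1)=k(x)+1$. As $\zeta_j$ and $\zeta_1$ have the same law, the left side of \eqref{count} is $\int_0^1(k(x)-k(x-\theta_j))\,dx=\theta_j$.
\end{proof}

\subsection{Two lemmas on entire functions.}
The first lemma is a form of the extrapolation used by Meister \cite{Meister}. The second is a classical division estimate.

\begin{lem}\label{lemext}
Let $F$ be the difference of the characteristic functions of two laws on $[-2A,2A]^p$. If $\|F\|_\nu\le N^{-N}$ for an integer $N\ge1$, then for $1\le R\le N$,
$$
\sup_{z\in\dC^p,\,|z|\le R}|F(z)|\le(CR/N)^N,
$$
where $C$ depends only on $A$, $\nu$ and $p$.
\end{lem}

\begin{proof}
Let $F_N$ be the Taylor polynomial of $F$ at $0$ of degree $N-1$. For $|z|\le R$,
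$$
|F(z)-F_N(z)|\le2e^{2pAR}(2pAR)^N/N!\le(CR/N)^N.
$$
Taking $R=1$ gives $\|F_N\|_\nu\le(C/N)^N$. Expand $F_N$ in the orthonormal products of Legendre polynomials on $[-\nu,\nu]^p$. There are at most $N^p$ terms, each coefficient is at most $(C/N)^N$, and each product is at most $(CR)^N$ for $|z|\le R$.
\end{proof}

\begin{lem}\label{lemdiv}
Let $G,H$ be entire on $\dC^p$, with $G(0)=1$ and $|G(z)|\le M$ for $|z|\le R$. Then
$$
\sup_{|z|\le R/2}|H(z)|\le M^2\sup_{|z|\le R}|G(z)H(z)|.
$$
\end{lem}

\begin{proof}
Fix $|z|\le R/2$ and restrict both functions to the disc $\{2\lambda z:|\lambda|\le1\}$. On its boundary, write
$$
\log|H|=\log|GH|+\log(M/|G|)-\log M.
$$
The middle term is nonnegative, and its mean is at most $\log M$ by Jensen's formula. The Poisson kernel at $\lambda=1/2$ is at most $3$, so the result follows from the subharmonicity of $\log|H|$.
\end{proof}

\subsection{Exponential tilting.}
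Given $j$, let $k=2$ if $j=1$ and $k=1$ otherwise. For $\tau\ge0$, let $\mu_{j,\tau}$ be the law with characteristic function
$$
\psi_{j,\tau}(s)=\dE\big[e^{\ii sZ_j+\tau Z_k}\big]\big/\dE\big[e^{\tau Z_k}\big].
$$

\begin{lem}\label{lemtilt}
Let $\omega^0\in\Omega$. There are reals $m_j$ with the following property. For every $\eta>0$ there are $c,C>0$ such that, for all $\omega$ near $\omega^0$ and all $\tau\ge0$,
$$
\mu_{j,\tau}\{y:|y-m_j|>\eta\}\le Ce^{-c\tau}.
$$
In particular, $\psi^0_{j,\tau}(s)\to e^{\ii sm_j}$ locally uniformly on $\dC$ as $\tau\to\infty$.
\end{lem}

\begin{proof}
Regard $Z$ as a function on $\dT$. Let $x_0$ be the unique point where $Z_k^0$ attains its maximum $M$, and let $m_j=Z^0_j(x_0)$. Take an open arc $I\ni x_0$ on which $|Z_j^0-m_j|\le\eta/2$. There are $c>0$ and an arc $J$ such that $Z_k^0\le M-4c$ outside $I$ and $Z_k^0\ge M-c$ on $J$. If $\|Z-Z^0\|_\infty\le\min(c,\eta/2)$, then $|Z_j-m_j|\le\eta$ on $I$, and the tilted mass of $\dT\setminus I$ is at most $e^{-c\tau}/|J|$.
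\end{proof}

For two parameters $\omega$ and $\omega^*$, we shall use the entire function
\begin{equation}\label{defF}
F(z)=\Phi(z)\prod_j\phi_j^*(z_j)-\Phi^*(z)\prod_j\phi_j(z_j).
\end{equation}
It has the form required in Lemma \ref{lemext}, and $\|F\|_\nu\le\|\rho_\omega-\rho_{\omega^*}\|_\nu$. Moreover,
$$
F(se_j-\ii\tau e_k)=\phi_k(-\ii\tau)\,\phi_k^*(-\ii\tau)\big(\psi_{j,\tau}(s)\phi_j^*(s)-\psi^*_{j,\tau}(s)\phi_j(s)\big).
$$
The first two factors are at least $1$, because $Z_k$ and $Z_k^*$ are centered. Thus
\begin{equation}\label{tilt}
\big|\psi_{j,\tau}(s)\phi_j^*(s)-\psi^*_{j,\tau}(s)\phi_j(s)\big|\le|F(se_j-\ii\tau e_k)|.
\end{equation}

\subsection{A stability estimate.}

\begin{prop}\label{propstab}
There are $c,C,N_0>0$ such that, for all $\omega,\omega^*\in\cK$ and all integers $N\ge N_0$, the inequality $\|\rho_\omega-\rho_{\omega^*}\|_\nu\le N^{-N}$ implies
\begin{equation}\label{stab}
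|a-a^*|\le(C/N)^N\qquad\text{and}\qquad\Delta(\theta,\theta^*)\le e^{-cN}.
\end{equation}
\end{prop}

\begin{proof}
In the first three steps, $\omega$ and $\omega^*$ lie in a small neighbourhood $V$ of a fixed $\omega^0\in\Omega$, on which the constants may depend. Write $\phi=\phi_1$, so that $\phi_j(s)=\phi(a_js)$.

\smallskip
\textit{Step 1: the scales.} The function $\phi^0$ is entire of exponential type. It is not an exponential, since $f^0$ is not constant. By Hadamard's theorem it has a zero $s_0\neq0$, of some multiplicity $m$. Let $D'\subset D\subset D''$ be closed discs centered at $s_0$, with distinct radii, containing no other zero of $\phi^0$. If $V$ is small, Rouch\'e's theorem shows that $\phi$ has exactly $m$ zeros in $D''$, all in $D'$, and that their sum $S$ is close to $ms_0$. We may also assume that $D'\subset a_jD_j\subset D''$, where $D_j=D/a_j^0$. The zeros of $\phi_j$ in $D_j$ then sum to $S/a_j$.

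By Lemma \ref{lemtilt}, we can fix $\tau$ such that $\psi^0_{j,\tau}$ has no zero in $D_j$. Shrinking $V$, the same holds for $\psi_{j,\tau}$ and $\psi^*_{j,\tau}$, and the functions
$$
G=\psi^*_{j,\tau}\phi_j,\qquad G^*=\psi_{j,\tau}\phi_j^*
$$
are uniformly bounded away from zero on $\partial D_j$. By \eqref{tilt}, Lemma \ref{lemext} with a fixed $R$, and Cauchy's estimate, both $G-G^*$ and its derivative are bounded by $(C/N)^N$ on $\partial D_j$. The sum of the zeros of $G$ in $D_j$ is $(2\pi\ii)^{-1}\oint sG'(s)/G(s)\,ds$, and similarly for $G^*$. Therefore
$$
|S/a_j-S^*/a_j^*|\le(C/N)^N.
$$
The case $j=1$ bounds $|S-S^*|$. As $S$ is bounded away from zero, the first half of \eqref{stab} follows.

\smallskip
\textit{Step 2: reduction to a common noise.} Let $b>0$ be small, let $N\ge1/b$, and take $R=\tau=bN$. In this step, $C$ does not depend on $b$. Let $\Psi$ be the characteristic function of $U$, and write $\psi=\psi_{1,\tau}$. All the characteristic functions below, and their gradients, are bounded by $C^N$ on the polydisc of radius $N$.

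Evaluate \eqref{defF} at $(z_j/a_j)_j$ and apply Lemma \ref{lemext}. By Step 1, replacing each ratio $a_j^*/a_j$ by $1$ costs at most $(C/N)^N\le(Cb)^N$. Hence, for $|z|\le R$,
$$
\Big|\Psi(z)\prod_j\phi^*(z_j)-\Psi^*(z)\prod_j\phi(z_j)\Big|\le(Cb)^N.
$$
Applying \eqref{tilt} for the first curve to each of the $p$ variables, we also get
$$
\Big|\prod_j\psi^*(z_j)\phi(z_j)-\prod_j\psi(z_j)\phi^*(z_j)\Big|\le(Cb)^N.
$$
Now set $H(z)=\Psi(z)\prod_j\psi^*(z_j)-\Psi^*(z)\prod_j\psi(z_j)$. Omitting the arguments,
$$
H\prod\phi=\Psi\Big(\prod\psi^*\phi-\prod\psi\phi^*\Big)+\Big(\Psi\prod\phi^*-\Psi^*\prod\phi\Big)\prod\psi .
$$
Lemma \ref{lemdiv} with $G(z)=\prod_j\phi(z_j)$ gives $|H(z)|\le(Cb)^N$ for $|z|\le R/2$. We fix $b$ so small that
\begin{equation}\label{Hsmall}
|H(z)|\le e^{-N}\qquad\text{for }|z|\le bN/2.
\end{equation}

\smallskip
\textit{Step 3: the translations.} Let $\xi$ and $\xi^*$ have laws $\mu_{1,\tau}^{\otimes p}$ and $(\mu^*_{1,\tau})^{\otimes p}$, and let $W$ be a standard Gaussian vector. Take them independent of each other and of $X$. With $m_1$ given by Lemma \ref{lemtilt}, put
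$$
\zeta_j=\xi_j-m_1+W_j/\sqrt N,\qquad\zeta_j^*=\xi_j^*-m_1+W_j/\sqrt N .
$$
By Fourier inversion, the densities of $U+\zeta^*$ and $U^*+\zeta$ differ everywhere by at most
$$
\int_{\dR^p}|H(t)|\,e^{-\langle t,t\rangle/(2N)}\,dt\le Ce^{-cN}.
$$
Here we used \eqref{Hsmall} for $|t|\le bN/2$ and $|H|\le2$ elsewhere. The functions $\chi_j$ of Lemma \ref{lemcount} are integrable, so
$$
\big|\dE[\chi_j(U+\zeta^*)]-\dE[\chi_j(U^*+\zeta)]\big|\le Ce^{-cN}.
$$
Let $\eta$ be as in Lemma \ref{lemcount}. If $V$ is small, Lemma \ref{lemtilt} and the Gaussian tail bound show that the events $\{|\zeta|\le\eta\}$ and $\{|\zeta^*|\le\eta\}$ have probability at least $1-Ce^{-cN}$. Conditionally on the corresponding event, each vector still has identically distributed coordinates. By \eqref{count}, the two expectations above are within $Ce^{-cN}$ of $\theta_j$ and $\theta_j^*$. This proves \eqref{stab} on $V$.

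\smallskip
\textit{Step 4: compactness.} Suppose that the proposition fails. For every integer $l$, there are then $N_l\ge l$ and $\omega_l,\omega_l^*\in\cK$ which violate it with $C=l$ and $c=1/l$. Along a subsequence, $\omega_l$ and $\omega_l^*$ converge in $\cK$, and their limits have the same $\rho$. By Proposition \ref{propid}, the limits differ by a transformation \eqref{sym}. Applying this transformation to every $\omega_l^*$ changes none of the quantities in the statement, and makes the two limits equal. This contradicts Steps 1 to 3.
\end{proof}

\subsection{Proof of Theorems \ref{thma} and \ref{thmup}.}
Let $D_n=\wh\Phi_n-\dE[\wh\Phi_n]$. By the choice of $\nu$, we have on $[-\nu,\nu]^p$
$$
|\wh\rho_n(t)-\rho_\omega(t)|\le C\Big(|D_n(t)|+\sum_j|D_n(t_je_j)|\Big).
$$
The norm $\|\cdot\|_\nu$ of the right side has mean at most $C/\sqrt n$, and changes by at most $C/n$ when one observation is modified. By the bounded differences inequality and \eqref{est}, with probability at least $1-n^{-2}$,
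$$
\|\rho_{\wh\omega_n}-\rho_\omega\|_\nu\le\delta_n:=C\sqrt{(\log n)/n}.
$$
Let $N$ be the largest integer with $N^{-N}\ge\delta_n$. Then $N\sim\ell_n/2$ and $N^{-N}\le e(N+1)\delta_n$. Proposition \ref{propstab} gives both bounds on the above event. The bounds in expectation follow because the losses are bounded on $\cK$, and the almost sure bounds follow from the Borel--Cantelli lemma. \qed

\section{PROOFS OF THE LOWER BOUNDS}

Throughout this section, $K=\lceil3\ell_n\rceil$ and $n$ is large.

\subsection{Reduction to moment matching.}
Both of the following lemmas are standard.

\begin{lem}\label{lemmom}
Consider two parameters in $\cK\times\dR^p$ whose noiseless observations are bounded independently of $n$ and have the same moments up to order $K$. Then $R_n(g)\ge\Delta(\theta,\theta^*)/4$.
\end{lem}

\begin{proof}
Rescale so that $\sigma=1$, and let $S$ be a noiseless observation. The density of $Y_1$ with respect to the standard Gaussian law is $\sum_\alpha\dE[S^\alpha]H_\alpha/\alpha!$, where the Hermite polynomials $H_\alpha$ are orthogonal with squared norms $\alpha!$. The total variation distance between the two laws of $Y_1$ is therefore at most
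$$
\Big(\sum_{k>K}C^k/k!\Big)^{1/2}=n^{-3/2+o(1)}.
$$
The distance between the laws of the whole samples tends to zero, and Le Cam's two-point inequality applies.
\end{proof}

\begin{lem}\label{lemzero}
Let $E$ be a finite-dimensional real normed space and let $B>2$. Let $T$ be a continuous map from $\{Q\in E:\|Q\|\le B^{-3}\}$ to the dual of $E$ such that
\begin{equation}\label{coerc}
T(Q)[Q]\ge B^{-1}\|Q\|^2-B\|Q\|\big(\|Q\|^2+B^{-6}\big).
\end{equation}
Then $T$ has a zero.
\end{lem}

\begin{proof}
Identify $E$ with its dual through an inner product. If $T$ has no zero, Brouwer's theorem gives a fixed point of $Q\mapsto-B^{-3}T(Q)/\|T(Q)\|$. At this point $\|Q\|=B^{-3}$ and $T(Q)[Q]<0$, whereas the right side of \eqref{coerc} equals $B^{-7}-2B^{-8}>0$.
\end{proof}

\subsection{A smooth shape on which no polynomial is too small.}
In this subsection and the next, $\|Q\|$ is the sum of the moduli of the coefficients of a polynomial $Q$. For $0<\lambda\le1/3$, consider the Cantor sets
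$$
E_1=\Big\{\sum_{m\ge1}b_m\lambda^m:b_m\in\{0,1\}\Big\},\qquad E_2=\Big\{\sum_{m\ge1}b_m\lambda^{m^2}:b_m\in\{0,1\}\Big\}.
$$
The next lemma is a case of the Bernstein--Walsh inequality.

\begin{lem}\label{lemcantor}
Let $E\subset\dC$ be a bi-Lipschitz image of $E_1$ or $E_2$. Then $\|Q\|\le C^{\deg Q}\sup_E|Q|$ for every nonzero polynomial $Q$ in one variable.
\end{lem}

\begin{proof}
Let $\mu$ be the law on $E$ obtained from independent fair digits. A disc of radius $c\lambda^{m^2}$ determines the first $m$ digits, so its mass is at most $2^{-m}$. Hence $\int\log^+(1/|z-u|)\,d\mu(z)$ is bounded in $u\in\dC$. Since $E$ is bounded, it follows that $\int\log|z-u|\,d\mu(z)\ge\log(1+|u|)-C$. If $Q=\alpha\prod_l(z-u_l)$, then
$$
\log\|Q\|\le\log|\alpha|+\sum_l\log(1+|u_l|)\le\int\log|Q|\,d\mu+C\deg Q .
$$
This proves the lemma.
\end{proof}

The real $p\times p$ matrices with constant diagonal form a space of dimension $d=p(p-1)+1$, which we identify with $\dR^d$. Define the curve
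$$
w_{f,\theta}(x)=\big(f(x+\theta_j-\theta_k)\big)_{j,k}\in\dR^d.
$$
Its $j$-th row is $\gamma_{f,\theta}(x+\theta_j)$. Its coordinates are $f(x+\delta_1),\dots,f(x+\delta_d)$, where the $\delta_l$ are $0$ and the differences $\theta_j-\theta_k$ with $j\ne k$.

\begin{lem}\label{lemshape}
Suppose that $\delta_1,\dots,\delta_d$ are distinct. There is an even function $h\in C^\infty(\dT)$ with zero integral which has the following property. If $f=f_0+\eta h$, where $f_0$ is a real trigonometric polynomial and $\eta>0$, then every real polynomial $Q$ on $\dR^d$ of degree at most $K$ satisfies
\begin{equation}\label{BM}
\int_\dT Q\big(w_{f,\theta}(x)\big)^2dx\ge C^{-K}\|Q\|^2,
\end{equation}
with $C$ independent of $K$ and $Q$.
\end{lem}

\begin{proof}
Let $\lambda=(2^{d+2}+1)^{-1}$. For $b=(b_0,\dots,b_d)\in\{0,1\}^{d+1}$, set
$$
S_b(s)=\lambda\Big(s+1+2\sum_{l=0}^d2^lb_l\Big).
$$
The intervals $S_b([0,1])$ are disjoint and lie in $(0,1)$. Choose a smooth function $\Gamma^0:\dR\to\dR^d$, supported in $(0,1)$ and with zero integral, which equals $(b_1,\dots,b_d)$ on $S_b([0,1])$. Define
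$$
\Gamma=\sum_{m\ge1}\lambda^{m^2}\sum_{b^1,\dots,b^{m-1}}\Gamma^0\circ\big(S_{b^1}\circ\dots\circ S_{b^{m-1}}\big)^{-1}.
$$
The terms of the inner sum have disjoint supports, so the $m$-th term of the series has $C^k$ norm $O(\lambda^{m^2-km})$. Thus $\Gamma$ is smooth. At the point $s=\lim_m S_{b^1}\circ\dots\circ S_{b^m}(0)$, we have $\Gamma_l(s)=\sum_mb_l^m\lambda^{m^2}$ for $1\le l\le d$. This value does not depend on the digits $b_0^m$. Consequently, for every $t\in E_2^d$, the level set $\{s\in[0,1]:\Gamma(s)=t\}$ contains a translate of $2E_1$.

Choose $x_0$ and a small $\alpha>0$ such that the $2d$ arcs $\pm(x_0+\delta_l+[0,\alpha])$ are disjoint. Set $h(\pm(x_0+\delta_l+\alpha s))=\Gamma_l(s)$ for $s\in[0,1]$, and $h=0$ elsewhere. Then $w_{h,\theta}(x_0+\alpha s)=\Gamma(s)$.

Let $M=\sup|Q\circ w_{f,\theta}|$ and let $r$ be the degree of $f_0$. For $t\in E_2^d$, the function
$$
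x\longmapsto e^{2\pi\ii rKx}\,Q\big(w_{f_0,\theta}(x)+\eta t\big)
$$
is a polynomial of degree at most $2rK$ in $e^{2\pi\ii x}$. It is bounded by $M$ on a rotated copy of $\exp(4\pi\ii\alpha E_1)$. Rotations preserve $\|\cdot\|$, so Lemma \ref{lemcantor} gives
$$
|Q(w_{f_0,\theta}(0)+\eta t)|\le C^KM\qquad\text{for all }t\in E_2^d.
$$
Applying Lemma \ref{lemcantor} to $t_1,\dots,t_d$ in turn extends this bound, with a larger $C$, to any fixed polydisc. Cauchy's estimates then give $\|Q\|\le C^KM$. Finally, $Q\circ w_{f,\theta}$ has Lipschitz constant at most $C^K\|Q\|$. Its modulus is therefore at least $M/2$ on an arc of length $C^{-K}$, and \eqref{BM} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thmlow}.}
The upper bound is Theorem \ref{thmup}. For the lower bound, take $a=a^0$ and $v=0$. Choose $\theta$ near $\theta^0$ with $\theta_1=0$ and distinct $\delta_l$. Let $f_0$ be a Fourier partial sum of $f^0$ of high order, and let $f=f_0+\eta h$ with $\eta$ small. Then $(f,\theta)$ lies inside the neighbourhood in the definition of richness, and \eqref{BM} holds. In the symmetric case, $f$ is even.

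For a real polynomial $P$ on $\dR^p$ of degree at most $K$, define
$$
M_P(f,\theta)=\int_\dT P(\gamma_{f,\theta}(x))\,dx,\qquad LP(w)=\sum_{j=1}^p\partial_jP(w_{j,1},\dots,w_{j,p}).
$$
Differentiating, and translating $x$ by $\theta_j$ in the $j$-th term, we obtain for arbitrary continuous $f,u$ and arbitrary $\theta$
\begin{equation}\label{deriv}
\frac{d}{dt}M_P(f+tu,\theta)=\int_\dT u(x)\,LP\big(w_{f+tu,\theta}(x)\big)\,dx.
\end{equation}
In the symmetric case, we replace $LP(w)$ by $(LP(w)+LP(w^T))/2$. For even $f$ we have $w_{f,\theta}(-x)=w_{f,\theta}(x)^T$. Hence \eqref{deriv} remains true for even $f$ and $u$, and $LP\circ w_{f,\theta}$ is even.

Integrating \eqref{deriv} along the segment from $0$ to $f$ gives
\begin{equation}\label{homot}
M_P(f,\theta)=P(0)+m_{LP}(f,\theta),
\end{equation}
where
$$
m_Q(f,\theta)=\int_0^1\!\!\int_\dT f(x)\,Q\big(t\,w_{f,\theta}(x)\big)\,dx\,dt.
$$
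The operator $L$ depends neither on $f$ nor on $\theta$. To match all moments up to order $K$, it therefore suffices to match $m_Q$ for all $Q$ in the space $E=\{LP:\deg P\le K\}$.

Let $B=C_0^K$ with $C_0$ large, and let $\theta^*=\theta+B^{-6}(0,1,\dots,1)$. For $Q,Q'\in E$, put $u_Q=Q\circ w_{f,\theta}$ and
$$
T(Q)[Q']=m_{Q'}(f+u_Q,\theta^*)-m_{Q'}(f,\theta).
$$
The function $u_Q$ is smooth and $\|u_Q\|_{C^\beta}\le C^K\|Q\|$. If $C_0$ is large, this norm tends to zero uniformly over $\|Q\|\le B^{-3}$. For such $Q$, the definition of $m_Q$ gives
$$
|m_Q(f+u_Q,\theta^*)-m_Q(f+u_Q,\theta)|\le C^K\|Q\|B^{-6},
$$
while \eqref{deriv} and \eqref{homot} give
$$
\Big|m_Q(f+u_Q,\theta)-m_Q(f,\theta)-\int_\dT u_Q^2\Big|\le C^K\|Q\|^3.
$$
The constants here do not depend on $C_0$. Together with \eqref{BM}, these bounds imply \eqref{coerc} for large $C_0$. By Lemma \ref{lemzero}, $T(Q)=0$ for some $Q$ with $\|Q\|\le B^{-3}$.

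Set $f^*=f+u_Q$. By \eqref{homot}, the vectors $\gamma_{f,\theta}(X)$ and $\gamma_{f^*,\theta^*}(X)$ have the same moments up to order $K$. In particular, $\int f^*=0$. Moreover, $f^*$ is smooth, tends to $f$ in $C^\beta$, and is even in the symmetric case. Thus $(f^*,a^0,\theta^*)\in\cK$. Lemma \ref{lemmom} gives $R_n(1)\ge C_0^{-6K}/4$. \qed

\subsection{Proof of Theorem \ref{thmg}.}
We apply Lemma \ref{lemzero} again, now with $B$ a power of $K$.

\smallskip
\textit{Step 1: choice of the translations.} Let $k_1,\dots,k_p$ be distinct indices of nonzero Fourier coefficients of $g$. The functions $g_j=g(\cdot+\theta_j)$ are linearly independent whenever $\det(e^{2\pi\ii k_l\theta_j})_{l,j}\neq0$. This determinant is a nonzero trigonometric polynomial in $\theta$, whose modulus is invariant under a common translation. We can therefore fix $\theta$ near $\theta^0$, with $\theta_1=0$ and with all coordinates in a finite group $G=q^{-1}\dZ/\dZ$, such that the $g_j$ are independent. In particular, the $\theta_j$ are distinct.

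By analyticity, no nontrivial combination of the $g_j$ has a zero of infinite order. By compactness, there is $m$ such that $\max_{l\le m}|\sum_j\alpha_jg_j^{(l)}(x)|\ge c|\alpha|$ for all $x\in\dT$ and $\alpha\in\dR^p$. Taylor's formula gives, for all small $\delta>0$,
\begin{equation}\label{indep}
\sup_{|x'-x|\le\delta}\Big|\sum_j\alpha_jg_j(x')\Big|\ge c\,\delta^m|\alpha|.
\end{equation}

\smallskip
\textit{Step 2: an oscillating shape.} Let $f_0$ be a Fourier partial sum of $f^0$ of high order, and set
$$
f(x)=f_0(x)+\eta\sum_{l=1}^{2q}\cos(2\pi N_lx),\qquad N_l=l+qK^{2l},\qquad\eta=K^{-4q\beta-1}.
$$
Then $\|f-f_0\|_{C^\beta}\to0$. For $t\in\dT^{2q}$, define $b_t\in\dR^G$ by
$$
b_t(s)=\sum_{l=1}^{2q}\cos\big(2\pi(t_l+ls)\big).
$$
Pairing $l$ with $l+q$ shows that the set of all the $b_t$ is
$$
\cD=\Big\{s\mapsto\operatorname{Re}\sum_{l=1}^qz_le^{2\pi\ii ls}:|z_l|\le2\Big\}.
$$
This set is compact, convex, symmetric and invariant under translations of $s$, and it is a neighbourhood of $0$ in $\dR^G$. For $x\in\dT$ and $b\in\dR^G$, put
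$$
y_j(x,b)=\big(f_0(x+\theta_j-\theta_k)+\eta\,b(\theta_j-\theta_k)\big)_{1\le k\le p}.
$$
With $t(x)=(N_lx)_l$, we have $\gamma_{f,\theta}(x+\theta_j)=y_j(x,b_{t(x)})$. The tube $\cT_r=y_j(\dT\times r\cD)$ does not depend on $j$, and $\cT_1$ contains the curve $\gamma_{f,\theta}$.

Let $E$ be the space of real polynomials on $\dR^p$ of degree at most $K$ which vanish at $0$, with the norm $\|P\|=\sup_{\cT_1}|\nabla P|$. Take $r=1+K^{-2}$. By Chebyshev's extremal property, a polynomial of degree at most $K$ which is bounded by $1$ on $[-1,1]$ is bounded by $e^2$ on $[-r,r]$. Applying this along lines through $b=0$ gives $|\nabla P|\le e^2\|P\|$ on $\cT_r$. Now $\cT_r$ contains a cube of side $c\eta K^{-2}$ centered at each point of $\cT_1$. Markov's inequality on these cubes shows that
\begin{equation}\label{markov}
|\partial^\alpha P(y)|\le K^C\|P\|\qquad\text{if }\operatorname{dist}(y,\cT_1)\le c\eta K^{-2},
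\end{equation}
for all derivatives of orders $1$ to $\beta+1$.

\smallskip
\textit{Step 3: a lower bound on the gradient.} Let now $M_P(f,\theta)=\int_\dT P(\gamma_{f,\theta})\,g$. As in \eqref{deriv}, its derivative at $f$ in the direction $u$ is $\int uu_P$, where
$$
u_P(x)=\Lambda(x,b_{t(x)}),\qquad\Lambda(x,b)=\sum_jg_j(x)\,\partial_jP\big(y_j(x,b)\big).
$$
We claim that
\begin{equation}\label{BM2}
\int_\dT u_P^2\ge K^{-C}\|P\|^2.
\end{equation}
Choose $(x,b)\in\dT\times\cD$ such that the numbers $\alpha_j=\partial_jP(y_j(x,b))$ satisfy $|\alpha|=\|P\|$. If $|x'-x|\le c\eta K^{-2}$, then
$$
b'=b+\big(f_0(x+\cdot)-f_0(x'+\cdot)\big)/\eta
$$
lies in $r\cD$, and $y_j(x',b')=y_j(x,b)$ for every $j$. Hence $\Lambda(x',b')=\sum_j\alpha_jg_j(x')$. By \eqref{indep} and the Chebyshev bound,
$$
\sup_{\dT\times\cD}|\Lambda|\ge e^{-2}\sup_{\dT\times r\cD}|\Lambda|\ge K^{-C}\|P\|.
$$

Let $\widetilde\Lambda$ be obtained from $\Lambda$ by replacing $g$ with its Fourier partial sum of order $K$. Since $g$ is analytic, $|\Lambda-\widetilde\Lambda|\le Ce^{-cK}\|P\|$ on $\dT\times\cD$. The function $(x,t)\mapsto\widetilde\Lambda(x,b_t)$ is a trigonometric polynomial of degree at most $CK$ in each of its $2q+1$ variables. For large $K$, the map $(k_0,\dots,k_{2q})\mapsto k_0+\sum_lk_lN_l$ is one-to-one on its frequencies, because $N_l\sim qK^{2l}$. By Parseval's identity and the Cauchy--Schwarz inequality,
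$$
\int_\dT\widetilde\Lambda(x,b_{t(x)})^2dx\ge(CK)^{-2q-1}\sup_{\dT\times\cD}|\widetilde\Lambda|^2.
$$
This proves \eqref{BM2}.

\smallskip
\textit{Step 4: conclusion.} Let $B=K^{C_0}$ with $C_0$ large, let $\theta^*=\theta+B^{-6}(0,1,\dots,1)$, and set
$$
T(P)[P']=M_{P'}(f+u_P,\theta^*)-M_{P'}(f,\theta).
$$
By \eqref{markov}, $\|u_P\|_{C^\beta}\le K^C\|P\|$. If $\|P\|\le B^{-3}$, all the curves $\gamma_{f+su_P,\theta'}$, with $s\in[0,1]$ and $\theta'$ between $\theta$ and $\theta^*$, therefore stay in the region where \eqref{markov} holds. Taylor's formula gives
$$
\Big|T(P)[P]-\int_\dT u_P^2\Big|\le K^C\|P\|\big(\|P\|^2+B^{-6}\big),
$$
with $C$ independent of $C_0$. By \eqref{BM2}, condition \eqref{coerc} holds for large $C_0$, so $T(P)=0$ for some $P$ with $\|P\|\le B^{-3}$.

Put $\bar u=\int u_P$. The triples $(f,a^0,\theta)$ and $(f+u_P-\bar u,a^0,\theta^*)$ belong to $\cK$. With respective heights $0$ and $\bar u\,a^0$, their noiseless observations have the same moments up to order $K$. Lemma \ref{lemmom} gives $R_n(g)\ge K^{-6C_0}/4$. The last assertion of the theorem holds because a nonconstant density has at least three nonzero Fourier coefficients. \qed

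\section{APPENDIX}

We prove here the identifiability result used in Proposition \ref{propstab}. The first paragraph of the proof is a direct argument, for our model, for the blind deconvolution principle of \cite{GLL}.

\begin{prop}\label{propid}
If $\omega,\omega^*\in\Omega$ and $\rho_\omega=\rho_{\omega^*}$ near the origin, then $\omega^*$ is the image of $\omega$ under a transformation \eqref{sym}.
\end{prop}

\begin{proof}
The entire function $F$ in \eqref{defF} vanishes identically. Letting $\tau\to\infty$ in \eqref{tilt} and using Lemma \ref{lemtilt}, we get $e^{\ii sm_j}\phi_j^*(s)=e^{\ii sm_j^*}\phi_j(s)$. Both laws are centered, so $\phi_j=\phi_j^*$. Then $F=0$ gives $\Phi=\Phi^*$.

Since $a_j^2=\operatorname{Var}(Z_j)/\operatorname{Var}(Z_1)$, we have $a=a^*$, and $U$ and $U^*$ have the same law. By $(\mathcal H_4)$, the map $h=\gamma^{-1}\circ\gamma^*$ is a homeomorphism of $\dT$ which preserves Lebesgue measure. Thus $h(x)=sx+x_0$ with $s=\pm1$. The first coordinate of $\gamma^*=\gamma\circ h$ gives $f^*=f\circ h$. The $j$-th coordinate then gives $f(\cdot-s\theta_j^*)=f(\cdot-\theta_j)$. As $f$ has a unique maximum, $\theta_j^*=s\theta_j$.
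\end{proof}

\begin{rem}\label{remid}
The translations remain identifiable up to sign for arbitrary positive design densities, provided that $f$ is constant on no interval. This follows from a rotation number argument, as in \cite{Rup1}. Tilting still determines the law of $Z$ up to a translation, and the lengths of the ranges of its coordinates determine $a$. After adding a constant to $f^*$ and possibly reversing time, we have $\gamma^*=\gamma\circ h$ for an orientation preserving homeomorphism $h$. The homeomorphism $k$ defined by $k(h(x-\theta_j^*))=h(x)-\theta_j$ satisfies $f\circ k=f$, so it fixes the maximum of $f$. On any component of $\{x:k(x)\ne x\}$, all orbits converge to one endpoint, so $f$ would be constant there. Hence $k$ is the identity. Thus $h$ conjugates the rotations by $\theta_j^*$ and $\theta_j$, and these angles are equal.
\end{rem}

\end{document}
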